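# A one-step proof of stationarity for Bregman Itoh–Abe methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Benning, Riis & Schönlieb showed that the accumulation points of their amended Bregman Itoh–Abe method are Clarke stationary for a class of non-smooth, non-convex problems with box constraints. Their proof follows the method over arbitrarily long runs of consecutive iterations until it reaches a contradiction. In this paper we give a direct proof that needs a single update. Among the subsequences that converge to a given accumulation point, we choose one along which the relevant subgradient component has the largest possible limit. The next update cannot raise this limit, and the stationarity inequality follows.

**Keywords.** Bregman iteration, discrete gradient methods, Clarke stationarity, non-smooth optimisation, limit sets

**AMS subject classifications.** 49J52, 65K10, 90C26

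## 1 Introduction

We are concerned with the problem

$$\min_{x\in\mathcal C}V(x),\tag{1.1}$$

where $V:\mathbb R^n\to\mathbb R$ is locally Lipschitz continuous and $\mathcal C$ is a box. Benning, Riis & Schönlieb [3] approach (1.1) through the *inverse scale space flow*

$$\dot p(t)=-\nabla V(x(t)),\qquad p(t)\in\partial J(x(t)),\tag{1.2}$$

of a strongly convex function $J$. Their *Bregman Itoh–Abe method* discretises (1.2) with coordinate-wise difference quotients in place of $\nabla V$. Their main result [3, Theorem 4.5] is that every accumulation point of an amended form of this method is Clarke stationary.

The difficulty in that theorem comes from the kinks of $J$. Energy dissipation gives $x^{k+1}-x^k\to0$. If $J$ were smooth, then $p^{k+1}-p^k$ would tend to zero along every convergent subsequence of $(x^k)$, and one could pass to the limit in a single update. At a kink, however, $p^k$ can move while $x^k$ stands still.

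We show that a single update is enough even then. Stationarity along one direction is a one-sided inequality, so it requires only a one-sided bound on $p_i^{k+1}-p_i^k$. That bound holds automatically on a subsequence along which the limit of $p_i^k$ is extremal.

### 1.1 Related literature

The discrete gradient used here is due to Itoh & Abe [7]. For Euclidean gradient flows, Grimm et al. [6] proved that discrete gradient methods accumulate at stationary points of continuously differentiable functions, and Riis et al. [9] treated Itoh–Abe methods for locally Lipschitz functions.

For non-convex Bregman methods, Benning et al. [2] analysed linearised Bregman iterations through the joint limit set of iterates and subgradients, assuming a smooth objective and the Kurdyka–Łojasiewicz property. Chen, Fan & So [4] recently proved convergence of Bregman proximal methods with essentially smooth kernels under a scaled form of that property. Neither setting includes the one considered here.

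The closest work is the proof in [3], which is the only earlier proof of the theorem that we know of. We keep two of its ingredients, dissipation and the local boundedness of subgradients, and prove both below. Our contribution is to replace its multi-step estimate by an extremal choice of subsequence. The device has classical relatives. Exploiting the invariance of a limit set under one step of the dynamics is the idea behind LaSalle's invariance principle [8], and the extremal value that we use is an analogue of the half-relaxed limits of Barles & Perthame [1]. We need no result from either theory.

### 1.2 Structure and contributions

Section 2 collects elementary facts on subdifferentials, and Section 3 states the assumptions and the method. Section 4 contains the new proof, and Section 5 concludes. Appendix A settles a point in the wording of the assumptions of [3].

### 1.3 Notation

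We write $\|\cdot\|$ for the Euclidean norm, $e^1,\dots,e^n$ for the coordinate vectors, and $S$ for the set of accumulation points of $(x^k)_{k\in\mathbb N}$. The function $\chi_{[l,u]}$ equals $0$ on $[l,u]$ and $+\infty$ elsewhere. Intervals are subsets of $\mathbb R$, and we allow $l=-\infty$ and $u=+\infty$.

## 2 Preliminaries on subdifferentials

### 2.1 Convex analysis

For a convex function $h:\mathbb R\to\mathbb R\cup\{+\infty\}$ that is finite at $s$, the *subdifferential* $\partial h(s)$ is the set of $a\in\mathbb R$ with $h(t)\ge h(s)+a(t-s)$ for all $t$. The function is *$\mu$-convex* if $h-\frac\mu2(\cdot)^2$ is convex. In that case the same inequality holds with $\frac\mu2(t-s)^2$ added on the right.

**Proposition 2.1 (Scalar subgradients).**

1. *If $h$ is $\mu$-convex, $a\in\partial h(s)$ and $b\in\partial h(t)$, then $(b-a)(t-s)\ge\mu(t-s)^2$.*
2. *If $h$ is convex and $L$-Lipschitz on an open interval, then $\partial h\subset[-L,L]$ on that interval.*
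3. *If $q\in\partial\chi_{[l,u]}(s)$, then $q\le0$ when $s<u$, and $q\ge0$ when $s>l$.*

*Proof.* For (1), add the subgradient inequalities at $s$ and at $t$. For (2) and (3), test the subgradient inequality at points slightly to the right or left of $s$. ∎

### 2.2 Non-convex analysis

**Definition 2.2 (Clarke derivative and subdifferential [5]).** For a locally Lipschitz function $V$, set

$$V^o(x;d)=\limsup_{z\to x,\ \lambda\downarrow0}\frac{V(z+\lambda d)-V(z)}{\lambda},\tag{2.1}$$

and let $\partial V(x)$ be the set of $v\in\mathbb R^n$ with $\langle v,d\rangle\le V^o(x;d)$ for all $d\in\mathbb R^n$.

The function $V^o(\cdot\,;d)$ is upper semicontinuous. Indeed, an upper bound on the quotients in (2.1), for small $\lambda$ and all $z$ in an open set, also bounds $V^o(\cdot\,;d)$ on that set.

**Definition 2.3 (Clarke stationarity).** A point $x\in\mathcal C$ is *Clarke stationary for $V$ restricted to $\mathcal C$* if $V^o(x;d)\ge0$ for every $d$ in the tangent cone of $\mathcal C$ at $x$. This cone is the closure of $\{t(z-x):t\ge0,\ z\in\mathcal C\}$.

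## 3 The Bregman Itoh–Abe method

### 3.1 Assumptions

We work in the setting of [3, Assumption 3.1].

**Assumption 3.1.**

a) $V:\mathbb R^n\to\mathbb R$ is bounded below and locally Lipschitz.

b) A point $x^*\in\mathcal C$ is Clarke stationary for $V$ restricted to $\mathcal C$ whenever, for every $i$,

$$V^o(x^*;e^i)\ge0\ \text{ if }x_i^*<u_i,\qquad V^o(x^*;-e^i)\ge0\ \text{ if }x_i^*>l_i.\tag{3.1}$$

c) $\mathcal C=\prod_{i=1}^n[l_i,u_i]$.

d) $J(x)=\sum_{i=1}^n\big(j_i(x_i)+\chi_{[l_i,u_i]}(x_i)\big)$, where each $j_i$ is convex, and Lipschitz near every point of $[l_i,u_i]$. Moreover $J$, or equivalently each $j_i+\chi_{[l_i,u_i]}$, is $\mu$-convex for some $\mu>0$.

**Remark 3.2.** We have stated b) and d) in the form in which the proof in [3] uses them.

The printed version of b) lists all $2n$ coordinate directions, including those that leave $\mathcal C$. The proof in [3] establishes (3.1) and infers stationarity from it. The two versions agree at interior points, and Appendix A shows that the theorem fails if the printed version is taken literally at the boundary.

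In d), the proof in [3] uses Lipschitz continuity on $[l_i,u_i]$ to bound $\partial j_i$ up to and including the endpoints, which is what our wording provides.

### 3.2 The amended scheme

Given $x^k$ and $x^{k+1}$, define the intermediate points

$$y^{k,i}=(x_1^{k+1},\dots,x_i^{k+1},x_{i+1}^k,\dots,x_n^k),\qquad i=0,\dots,n,$$

so that $y^{k,0}=x^k$ and $y^{k,n}=x^{k+1}$. The components $g_i^k$ of the Itoh–Abe discrete gradient satisfy

$$V(y^{k,i})-V(y^{k,i-1})=g_i^k\,(x_i^{k+1}-x_i^k).\tag{3.2}$$

This determines $g_i^k$ when $x_i^{k+1}\ne x_i^k$. Otherwise, as in [3], $g_i^k$ may be the $i$th component of any element of $\partial V(y^{k,i-1})$.

The amended Bregman Itoh–Abe scheme [3, (4.3)] starts from $x^0\in\mathcal C$ and $p^0\in\partial J(x^0)$. For $k\ge0$ and $i=1,\dots,n$, it requires

$$\begin{gathered}p_i^{k+1}+q_i^k=p_i^k-\tau_{k,i}\,g_i^k,\\ p_i^{k+1}\in\partial j_i(x_i^{k+1}),\qquad q_i^k\in\partial\chi_{[l_i,u_i]}(x_i^{k+1}).\end{gathered}\tag{3.3}$$

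The time steps satisfy $0<\tau_{\min}\le\tau_{k,i}\le\tau_{\max}<\infty$. The last inclusion keeps every iterate in $\mathcal C$, so $S\subset\mathcal C$.

## 4 Theoretical results

### 4.1 Preliminary results

We first record two basic properties of the iterates. The first is the usual consequence of dissipation, as in [6] and [3, Lemma 4.4]. The second restates (2.1) along a sequence.

**Lemma 4.1 (Vanishing steps and consistency).** *Under Assumption 3.1 a), c) and d), every solution of (3.3) has the following properties.*

1. *$x^{k+1}-x^k\to0$.*
2. *Along any subsequence with $x^k\to x^*$, we have $\limsup\sigma g_i^k\le V^o(x^*;\sigma e^i)$ for every $i$ and $\sigma=\pm1$.*

*Proof.* (1) For $k\ge1$, the numbers $p_i^k$ and $p_i^{k+1}+q_i^k$ are subgradients of $j_i+\chi_{[l_i,u_i]}$ at $x_i^k$ and $x_i^{k+1}$ respectively. By (3.2), (3.3) and Proposition 2.1(1),

$$V(y^{k,i-1})-V(y^{k,i})=\frac{(p_i^{k+1}+q_i^k-p_i^k)(x_i^{k+1}-x_i^k)}{\tau_{k,i}}\ge\frac{\mu}{\tau_{\max}}(x_i^{k+1}-x_i^k)^2.$$

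The left-hand sides telescope over $i$ and $k$, and $V$ is bounded below. Hence $\sum_k\|x^{k+1}-x^k\|^2<\infty$.

(2) By (1), both $y^{k,i-1}$ and $y^{k,i}$ tend to $x^*$. When they differ, label them $z$ and $z+\lambda\sigma e^i$, in the order that makes $\lambda>0$. Then $\sigma g_i^k$ is the quotient in (2.1) with $d=\sigma e^i$. When they coincide, $\sigma g_i^k\le V^o(y^{k,i};\sigma e^i)$. The claim follows from (2.1) and the upper semicontinuity of $V^o(\cdot\,;\sigma e^i)$. ∎

### 4.2 Main convergence theorem

**Theorem 4.2 (Stationarity of accumulation points [3, Theorem 4.5]).** *Suppose that Assumption 3.1 holds, and let $(x^k,p^k)_{k\in\mathbb N}$ be any solution of (3.3) with time steps in $[\tau_{\min},\tau_{\max}]$. Then every $x^*\in S$ is Clarke stationary for $V$ restricted to $\mathcal C$.*

*Proof.* Fix $x^*\in S$ and a coordinate $i$. By Proposition 2.1(2), $p_i^k$ is bounded along every subsequence with $x^k\to x^*$. Hence the closed set

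$$F=\{r\in\mathbb R:\ (x^*,r)\text{ is an accumulation point of }(x^k,p_i^k)_{k\in\mathbb N}\}$$

is nonempty. It is bounded by the Lipschitz constant of $j_i$ near $x_i^*$.

Suppose that $x_i^*<u_i$, and let $k$ run through a subsequence along which

$$(x^k,p_i^k)\to(x^*,\max F).$$

By Lemma 4.1(1), the successors $x^{k+1}$ also tend to $x^*$. Therefore $\limsup p_i^{k+1}$ belongs to $F$, and $q_i^k\le0$ eventually by Proposition 2.1(3). The update (3.3) gives

$$\liminf\tau_{k,i}\,g_i^k=\liminf\,(p_i^k-p_i^{k+1}-q_i^k)\ \ge\ \max F-\limsup p_i^{k+1}\ \ge\ 0.\tag{4.1}$$

Since $\tau_{k,i}\ge\tau_{\min}$, we have $\liminf g_i^k\ge0$, and Lemma 4.1(2) yields $V^o(x^*;e^i)\ge0$.

If $x_i^*>l_i$, use $\min F$ in place of $\max F$. Then $q_i^k\ge0$ eventually, so the same calculation gives $\liminf(-g_i^k)\ge0$ and $V^o(x^*;-e^i)\ge0$. This proves (3.1), and Assumption 3.1 b) completes the proof. ∎

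**Remark 4.3 (Comparison with the original proof).** The argument in [3] assumes $V^o(x^*;e^i)<-\eta$ and chooses a radius $\varepsilon$ and a step bound $\delta$ on which the slope is uniformly negative. For each $N$, it finds runs of $N$ consecutive updates inside that neighbourhood. It then uses monotonicity of the $i$th coordinate on a run to discard the constraint term, sums the updates, and takes $N$ large compared with the oscillation of $\partial j_i$.

Inequality (4.1) replaces all of these steps. It involves one update and no auxiliary parameters, and it needs only the sign of the constraint term. The direction in which the coordinate moves plays no role, and updates that leave it fixed are included.

The next example shows why the choice of subsequence matters.

**Example 4.4.** Let $n=1$, $\mathcal C=[-1,1]$, $V(x)=|x|$ and $j_1(x)=x^2/2+|x|$, with unit time steps. Then $x^k=0$, $p^k=(-1)^k/2$, $g^k=(-1)^k$ and $q^k=0$ solve (3.3), and $p^{k+1}-p^k$ tends to zero along no subsequence. Here $F=\{\pm1/2\}$. The proof selects the even indices for the direction $e^1$ and the odd indices for $-e^1$.

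## 5 Conclusion

We have proved the stationarity theorem of [3] by passing to the limit in one update of the scheme. Once the steps are known to vanish, the largest limiting value of the $i$th subgradient component at an accumulation point gives stationarity along $e^i$, and the smallest gives stationarity along $-e^i$, whenever these directions are feasible. With this choice of subsequence, non-smooth Bregman functions can be treated by the same one-step argument as smooth ones.

## Appendix A. Counterexample to the literal coordinate assumption

This appendix supports Remark 3.2 and is not used in the proof. Taken literally, [3, Assumption 3.1 b)] says that stationarity restricted to $\mathcal C$ is equivalent to

$$V^o(x;e^i)\ge0\quad\text{and}\quad V^o(x;-e^i)\ge0\qquad\text{for all }i.\tag{A.1}$$

This equivalence cannot replace Assumption 3.1 b) in Theorem 4.2.

**Example A.1.** Let $\mathcal C=[-2,2]^2\times[0,1]$ and $j_i(t)=t^2/2$. Define the seminorm $W$ and the objective $V$ on $\mathbb R^3$ by

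$$W(x)=2|x_1-x_2|+|x_1+x_2|,\qquad V(x)=\exp(x_3)\,W(x)+\arctan(x_3^3).$$

Conditions a), c) and d) hold. We check that (A.1) and stationarity each hold at the origin and nowhere else, so that they are equivalent.

Since $V(\lambda d)-V(0)\ge\arctan(\lambda^3d_3^3)$, we have $V^o(0;d)\ge0$ for every $d$. Thus the origin has both properties.

The partial derivative $\partial_3V(x)=\exp(x_3)W(x)+3x_3^2/(1+x_3^6)$ is continuous, and it is positive for $x\neq0$. Hence $V^o(x;-e^3)<0$ for $x\ne0$. This rules out (A.1) at every $x\neq0$, and it rules out stationarity when $x_3>0$. If $x\in\mathcal C\setminus\{0\}$ has $x_3=0$, then $-x$ is a feasible direction. The inequality $W(z-\lambda x)\le(1-\lambda)W(z)+\lambda W(z-x)$, valid for $0<\lambda<1$, gives $V^o(x;-x)\le-W(x)<0$. So these points are not stationary either.

Now let $\bar x=(1,1,0)$. Near $\bar x$, the function $V$ is the maximum of two smooth functions that agree at $\bar x$ and have gradients $(3,-1,2)$ and $(-1,3,2)$ there. Therefore $\partial V(\bar x)$ contains the segment between these vectors, and in particular $(0,2,2)$ and $(2,0,2)$. With unit time steps, the constant sequences

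$$x^k=p^k=\bar x,\qquad g^k=(0,0,2),\qquad q^k=(0,0,-2)$$

solve (3.3), although their limit $\bar x$ is not stationary.

## References

1. Barles, G., Perthame, B.: Discontinuous solutions of deterministic optimal stopping time problems. RAIRO Modél. Math. Anal. Numér. **21**, 557–579 (1987)
2. Benning, M., Betcke, M.M., Ehrhardt, M.J., Schönlieb, C.-B.: Choose your path wisely: gradient descent in a Bregman distance framework. SIAM J. Imaging Sci. **14**(2), 814–843 (2021)
3. Benning, M., Riis, E.S., Schönlieb, C.-B.: Bregman Itoh–Abe methods for sparse optimisation. J. Math. Imaging Vis. **62**, 842–857 (2020). Numbering and wording refer to arXiv:1908.04583
4. Chen, H., Fan, J., So, A.M.-C.: A unified framework for iterate convergence of Bregman proximal methods. arXiv:2608.05536 (2026)
5. Clarke, F.H.: Optimization and Nonsmooth Analysis. SIAM, Philadelphia (1990)
6. Grimm, V., McLachlan, R.I., McLaren, D., Quispel, G.R.W., Schönlieb, C.-B.: The use of discrete gradient methods for total variation type regularization problems in image processing. arXiv:1603.07515 (2016)
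7. Itoh, T., Abe, K.: Hamiltonian-conserving discrete canonical equations based on variational difference quotients. J. Comput. Phys. **76**, 85–102 (1988)
8. LaSalle, J.P.: The Stability of Dynamical Systems. SIAM, Philadelphia (1976)
9. Riis, E.S., Ehrhardt, M.J., Quispel, G.R.W., Schönlieb, C.-B.: A geometric integration approach to nonsmooth, nonconvex optimisation. Found. Comput. Math. **22**, 1351–1394 (2022)
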